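# Fisher Information and the Exact Limits of Bandwidth Selection for Local Polynomial Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how nearly a data-driven bandwidth can minimize the averaged squared error (ASE) of the sample at hand. The setting is local polynomial fitting of odd degree $r-1$ with a smooth compactly supported kernel and a regular fixed design. The regression function has Hölder smoothness $s>r$, and its $r$th derivative is bounded away from zero in $L^2$. The errors are i.i.d. and symmetric, with all moments finite and Fisher information $I\le\infty$.

For $s>r+1/4$ the minimax expected excess ASE is $r/\{(2r+1)nI\}+o(1/n)$, whatever the kernel and the design. For $s<r+1/4$ an explicit term in $I^{-2}$ is added; here the lower bound needs a regularity condition on the error density. Both values are attained without knowledge of the error law. For $s>r+1/4$ the resulting fit has asymptotically smaller risk than the fit with the best deterministic bandwidth. The classical relative rate $n^{-1/(4r+2)}$ for estimating the ASE-optimal bandwidth can be improved if and only if $I=\infty$. For uniform errors we find the optimal rate up to logarithms. It is faster than root $n$ when $s>2r$.

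**Key Words:** Local polynomial fitting, Bandwidth selection, Averaged squared error, Fisher information, Adaptive estimation, Minimax constant.

## 1 Introduction and motivation

A nonparametric regression estimate has two optimal bandwidths. The random bandwidth $\tilde h_0$ minimizes the ASE of the observed sample. The deterministic bandwidth $h_0$ minimizes the mean averaged squared error (MASE). The user would prefer $\tilde h_0$, but it is hard to estimate. For second order kernels, Härdle et al. (1988) showed that cross-validation and criteria such as that of Rice (1984) miss it by a relative error of order $n^{-1/10}$. Hall and Marron (1991) proved that this order cannot be improved in density estimation. Hall and Johnstone (1992) gave information bounds and efficient estimators of $\tilde h_0$ at the same order, for sufficiently smooth curves.

Most later proposals therefore aim at $h_0$. Among them are the double smoothing rule of Härdle et al. (1992), which goes back to Müller (1985), and the plug-in rule of Ruppert et al. (1995). Heiler and Feng (1997) proposed a bootstrap selector of this kind for local polynomial fitting. They closed by suggesting that it should also be near $\tilde h_0$, because its variance estimator responds to the particular sample. This raises the question of how much a sample reveals about its own best bandwidth, and whether that is enough to outperform $h_0$.

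We answer this question under assumptions A1–A4 below, which include Hölder smoothness $s>r$ for a fit of degree $r-1$. For symmetric errors the results are as follows.

1. If $s>r+1/4$, the minimax expected excess of the ASE over its minimum is $r/\{(2r+1)nI\}+o(1/n)$. This is strictly less than the excess of $h_0$.
2. If $s<r+1/4$ and the error density is regular in the sense of A5, a second explicit term appears. Whether $h_0$ can be outperformed then depends on $\sigma^2I$, where $\sigma^2$ is the error variance.
3. The rate $n^{-1/(4r+2)}$, which is $n^{-1/10}$ for local linear fitting, is a barrier exactly when $I<\infty$. A single selector passes it for every symmetric error law with $I=\infty$.
4. For uniform errors the optimal exponent is $1/(4r+2)+s/(2s+2)$.

The closest earlier work is Hall and Johnstone (1992). The efficiency bound for normal errors and a sufficiently smooth regression function is in substance theirs. What we add is the exact dependence on the error law on both sides of $s=r+1/4$, its attainment for an unknown law, and statements 3 and 4.

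Several tools are borrowed. Comparing a fit with a higher order pilot is the idea of the double kernel method (Devroye 1989). Estimating the score on a small part of the sample follows Stone (1975) and Bickel (1982), and our criterion for the score is a constrained form of that of Cox (1985). Perturbations with random signs were used for related lower bounds by Bickel and Ritov (1988) and Hall and Marron (1991). The exponent for uniform errors reflects the rate for linear functionals in boundary models (Reiß and Selk 2017).

Section 2 gives the model and section 3 the selectors. Their asymptotic properties are stated in section 4 and the lower bounds in section 5. Section 6 treats uniform errors and section 7 concludes. The theorems are proved in the appendix.

## 2 Local polynomial fitting

We observe
$$Y_i=m(x_i)+\epsilon_i,\qquad x_i=F^{-1}\{(i-0.5)/n\},\qquad i=1,\dots,n,$$
where $F$ has density $f$ on $[0,1]$. Functions are identified with their vectors of values at the design points. We put $\langle u,v\rangle=n^{-1}\sum u_iv_i$ and $\|u\|^2=\langle u,u\rangle$.

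Let $p$ be odd and $r=p+1$. The local polynomial fit of degree $p$ with kernel $K$ and bandwidth $h$ is $A_hY$, where
$$(A_h)_{ij}=\frac{1}{nh}\mathbf e_1'S_i^{-1}U(z_{ij})K(z_{ij}),\qquad S_i=\frac1{nh}\sum_jU(z_{ij})U(z_{ij})'K(z_{ij}).\tag{1}$$
Here $z_{ij}=(x_j-x_i)/h$, $U(z)=(1,z,\dots,z^p)'$ and $\mathbf e_1=(1,0,\dots,0)'$. The ASE and the MASE are
$$L(h)=\|A_hY-m\|^2,\qquad M(h)=EL(h).$$

Fix $0<\delta_0<1/(2r+1)$. Let $\tilde h_0$ and $h_0$ minimize $L$ and $M$ over $H=[n^{-1+\delta_0},n^{-\delta_0}]$. A *selector* is any statistic with values in $H$. We judge a bandwidth by its normalized excess
$$\Delta(h)=n\{L(h)-L(\tilde h_0)\}/\sigma^2.$$

The assumptions are these.

**A1.** $K$ is a symmetric density that vanishes outside $[-1,1]$. It is continuously differentiable on $\mathbb R$ and three times continuously differentiable on $[-1,1]$.

**A2.** $f$ is positive and Lipschitz on $[0,1]$.

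**A3.** The errors are i.i.d. with a fixed law $Q$, mean zero, variance $\sigma^2>0$ and all moments finite.

**A4.** $m\in\mathcal F$, where $\mathcal F$ is a nonempty bounded open subset of the Hölder space $C^s[0,1]$, $s>r$, and $\inf_{\mathcal F}\int(m^{(r)})^2>0$.

The bisquare kernel satisfies A1. The set $\mathcal F$ may be an arbitrarily small ball, so the minimax statements below are also local.

If $Q$ has an absolutely continuous density $q$, let $I=\int q'^2/q$. Otherwise let $I=\infty$. Put
$$\rho=1/(\sigma^2I)\in[0,1].$$
Thus $\rho=1$ for normal errors, $\rho=1/2$ for Laplace errors and $\rho=0$ for uniform errors.

Let $K_p(z)=\mathbf e_1'(\int UU'K)^{-1}U(z)K(z)$ be the equivalent kernel. Write $W(z)=-\{zK_p(z)\}'$ and $R(\Phi)=\int\Phi^2$. The results involve three positive constants,
$$a=\frac r{2r+1},\qquad \kappa_0=\frac{4R(K_p*W)}{(2r+1)R(K_p)},\qquad \kappa_1=\frac{4R(W)}{(2r+1)R(K_p)}.$$

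## 3 Estimating the ASE

Put $h_n=n^{-1/(2r+1)}$ and $N=\lceil\log n\rceil$. Divide $[0,1]$ into $\lceil1/(Nh_n)\rceil$ cells of equal length $g$. Let $\Pi$ be the orthogonal projection onto the vectors that are polynomials of degree at most $r$ on each cell, and let $\bar\Pi$ be the complementary projection. Let $T$ be the set of indices divisible by $N$. The procedure is as follows.

1. On each cell, fit a polynomial of degree $r$ by least squares to the observations in $T$. Call the result $\tilde m$, and put $\hat\epsilon_i=Y_i-\tilde m_i$ for all $i$.

2. Let $\Psi_n$ consist of the odd $C^1$ functions that vanish outside $[-N,N]$ and have an $N$-Lipschitz derivative. Choose $\hat\psi\in\Psi_n$ to minimize $\sum_{i\in T}\psi(\hat\epsilon_i)^2$ subject to $|T|^{-1}\sum_{i\in T}\psi'(\hat\epsilon_i)=1$. If the constraint cannot be met, put $\hat\psi=0$.

3. Define pseudo-observations by $Z_i=\tilde m_i+\hat\psi(\hat\epsilon_i)$ for $i\notin T$ and $Z_i=Y_i$ for $i\in T$.

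4. For a matrix $B$ write
$$[u,B,v]=\langle u,Bv\rangle-n^{-1}\sum_iB_{ii}(u_i-\tilde m_i)(v_i-\tilde m_i).$$
Let $\hat h_1$ and $\hat h_2$ minimize over $H$ the criteria
$$\hat L_1(h)=\|A_hY\|^2-2[Z,\Pi A_h,Y],\qquad \hat L_2(h)=\hat L_1(h)-2[Z,\bar\Pi A_h,Z].$$

Neither selector uses $Q$, $\sigma^2$ or $s$.

Apart from a diagonal correction and a term free of $h$, the first criterion is $\|A_hY-\Pi Z\|^2$. A bootstrap criterion adds resampled residuals to a pilot, smooths the result and averages its squared distance from the pilot. In $\hat L_1$ the residuals stay where they were observed. Their positions carry information about $\tilde h_0$, which resampling removes.

The extra term in $\hat L_2$ corrects for the part of $m$ that the pilot misses. If $Z$ is replaced by $Y$, then $\hat L_2$ becomes Rice's criterion with squared pilot residuals in place of $\sigma^2$.

## 4 Asymptotic properties of the selectors

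**Theorem 1:** Assume A1–A4. Let the pair $(\hat h,\gamma)$ be one of the following:

(i) $(h_0,\ a+\kappa_0)$;

(ii) $(\hat h_1,\ a\rho)$, if $Q$ is symmetric and $s>r+1/4$;

(iii) $(\hat h_2,\ a\rho+\kappa_1\rho^2)$, if $Q$ is symmetric.

Then, uniformly in $m\in\mathcal F$,
$$\Big\{\frac{(2r+1)R(K_p)}{2h_0}\Big\}^{1/2}\log\frac{\hat h}{\tilde h_0}\xrightarrow{d}N(0,\gamma),\qquad \Delta(\hat h)\xrightarrow{d}\gamma\chi^2_1,\qquad E\Delta(\hat h)\to\gamma.$$
If $Z$ is replaced by $Y$, then (ii) and (iii) hold without symmetry, with $1$ in place of $\rho$.

Part (i), and part (iii) with $Z=Y$, are local polynomial versions of results in Härdle et al. (1988). They are included for comparison.

Every selector with $\hat h/h_0-1=o_P(h_n^{1/2})$ shares the two limit laws of $h_0$. The rates stated by Heiler and Feng (1997) are of this kind. A selector with such a rate is asymptotically no nearer to $\tilde h_0$ than $h_0$ is, however its variance estimator is chosen.

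## 5 Lower bounds and their consequences

For $s<r+1/4$ we use one more condition. It holds for the normal, logistic and Laplace laws.

**A5.** $I<\infty$, $q>0$, and $\int\{q(y-t)-q(y)+tq'(y)\}^2/q(y)\,dy=O(|t|^3)$ as $t\to0$.

**Theorem 2:** Assume A1–A4. For every sequence of selectors, which may depend on $Q$ and $\mathcal F$, and every $c>0$,
$$\liminf_{n\to\infty}\ \sup_{m\in\mathcal F}E\min\{\Delta(\hat h),c\}\ \ge\ E\min\{\gamma\chi_1^2,c\}$$
with $\gamma=a\rho$. If $s<r+1/4$ and A5 holds, the same is true with $\gamma=a\rho+\kappa_1\rho^2$.

**Corollary 1:** Assume A1–A4 with $Q$ symmetric. Put
$$\gamma^*=\begin{cases}a\rho,& s>r+1/4,\\ a\rho+\kappa_1\rho^2,& s<r+1/4,\end{cases}$$
and in the second case assume A5 or $I=\infty$. Then
$$\lim_{n\to\infty}\inf_{\hat h}\sup_{m\in\mathcal F}E\Delta(\hat h)=\gamma^*,$$
$$\lim_{n\to\infty}\inf_{\hat h}\sup_{m\in\mathcal F}\frac n{\sigma^2}\{EL(\hat h)-M(h_0)\}=\gamma^*-a-\kappa_0.\tag{2}$$
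Both limits are attained by $\hat h_1$ in the first case and by $\hat h_2$ in the second.

To see this, let $c\to\infty$ in Theorem 2 and apply Theorem 1. For (2), note that $n\{EL(\hat h)-M(h_0)\}/\sigma^2=E\Delta(\hat h)-E\Delta(h_0)$.

For $s>r+1/4$ the limit (2) is negative. So for large $n$ the selector $\hat h_1$ has smaller risk than $h_0$ at every $m\in\mathcal F$. With $Z=Y$ this remains true for asymmetric errors.

For $s<r+1/4$ the limit is negative exactly when $a\rho+\kappa_1\rho^2<a+\kappa_0$. If $p=1$, Parseval's identity gives $\kappa_0<\kappa_1$. Hence, for local linear fitting with normal errors, $h_0$ can be outperformed throughout $\mathcal F$ if $s>9/4$, and cannot even be matched to order $1/n$ if $s<9/4$.

Table 1 gives the constants for $p=1$ and the bisquare kernel, where $a=0.4$, $\kappa_1=0.8$ and $\kappa_0\approx0.116$. In this case $\hat h_2$ outperforms $h_0$ for every $s>2$ once $\rho\le0.59$.

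**Table 1** Limits of $E\Delta$ for local linear fitting with the bisquare kernel

| Errors | $\rho$ | Rice type ($\hat h_2$, $Z=Y$) | $h_0$ | $\hat h_2$ ($s>2$) | $\hat h_1$ ($s>9/4$) |
|---|---|---|---|---|---|
| normal | 1 | 1.200 | 0.516 | 1.200 | 0.400 |
| logistic | $9/\pi^2$ | 1.200 | 0.516 | 1.030 | 0.365 |
| Laplace | 1/2 | 1.200 | 0.516 | 0.400 | 0.200 |
| uniform | 0 | 1.200 | 0.516 | 0 | 0 |

**Corollary 2:** Assume A1–A4 with $Q$ symmetric. A selector with
$$\hat h/\tilde h_0-1=o_P(n^{-1/(4r+2)})\quad\text{uniformly on }\mathcal F$$
exists if and only if $I=\infty$. In that case $\hat h_2$ is such a selector.

Sufficiency is Theorem 1 (iii) with $\rho=0$. Conversely, by (11) below, such a selector has $\Delta(\hat h)=o_P(1)$ uniformly. Theorem 2 excludes this when $\rho>0$.

## 6 Uniform errors

Let $Q$ be uniform on $[-\tau,\tau]$, with $\tau$ unknown and $s$ known. The improvement in Corollary 2 can then be made polynomial.

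Put $\ell=(N^2/n)^{1/(s+1)}$ and $\lambda=N\ell^s$, and divide $[0,1]$ into $\lceil1/\ell\rceil$ equal cells. Using the even indices only, fit on each cell a polynomial of degree $\lceil s\rceil-1$ that minimizes the largest absolute residual. Let $\hat\tau$ be the largest of these residuals over all cells. For odd $i$, let $\tilde m_i$ be the value of this fit at $x_i$ and put
$$Z_i=\tilde m_i+\hat\tau\,\mathrm{sign}(Y_i-\tilde m_i)\,1\{|Y_i-\tilde m_i|>\hat\tau-\lambda\}.$$
For even $i$, exchange the roles of the two halves. With these $\tilde m$ and $Z$, let $\hat h_3$ minimize
$$\hat L_3(h)=\|A_hY\|^2-2[Z,A_h,Y]$$
over $H$.

**Theorem 3:** Assume A1, A2 and A4, let the errors be i.i.d. uniform on $[-\tau,\tau]$, and put
$$\nu=\frac1{4r+2}+\frac s{2s+2}.$$
Then $\log(\hat h_3/\tilde h_0)=O_P\{n^{-\nu}(\log n)^3\}$ uniformly on $\mathcal F$. Moreover, there is an $\varepsilon>0$ such that every sequence of selectors satisfies
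$$\liminf_{n\to\infty}\sup_{m\in\mathcal F}P\{|\log(\hat h/\tilde h_0)|>\varepsilon n^{-\nu}\}\ge1/2.$$

For local linear fitting $\nu$ always exceeds $13/30$, and it exceeds $1/2$ when $s>4$.

## 7 Conclusions

Under the conditions of Corollary 1, the minimax excess ASE of a selector is governed by the Fisher information of the errors. For $s>r+1/4$ the bandwidth $h_0$ is not the limit of what a selector can achieve, and methods that estimate it very accurately give up a gain of order $1/n$.

These are second order statements about a fixed least squares smoother. If the smoother itself may be changed, non-normal errors allow first order gains (Linton and Xiao 2007, Young et al. 2026).

We have not determined the minimax constant at $s=r+1/4$, for an unknown asymmetric error law, or for $s<r+1/4$ when $I<\infty$ but A5 fails. The logarithmic tuning constants were chosen for the proofs, and no claim is made about small samples.

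## Appendix: Proofs

### Notation and a moment inequality

All bounds hold for large $n$, uniformly in $m\in\mathcal F$ and $h\in H$. The constants $c,C>0$ may change from line to line. An event is *negligible* if its probability is $O(n^{-k})$ for every $k$. We write $X\prec y$ if, for every $\varepsilon>0$, the event $|X|>n^\varepsilon y$ is negligible.

Dots and superscripts $(k)$ on functions of $h$ denote derivatives with respect to $\log h$. By A1, $\dot A_h$ is Lipschitz, and two further derivatives exist except at the at most $n^2$ values $h=|x_i-x_j|$. Put
$$\alpha=\min(s-r,1/2),\qquad w=w(h)=h^r+(nh)^{-1/2}.$$
Then $w\ge h_n^r$ and $n^{-1/2}\le h_n^{1/2}w$.

Let $\mu_r=\int z^rK_p$. Then $-\mu_r$ is the value at zero of the monic orthogonal polynomial of degree $r$ for the weight $K$. That polynomial is even and has simple zeros, so $\mu_r\neq0$. Define
$$\beta=\mu_rm^{(r)}/r!,\qquad\theta=\int\beta^2f,\qquad M_A(h)=\theta h^{2r}+\frac{\sigma^2R(K_p)}{nh}.$$
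Let $h_A\asymp h_n$ minimize $M_A$. Put $\Omega=\ddot M_A(h_A)$ and $\omega^2=\sigma^2\Omega/(2n)$. Then
$$\Omega=2r(2r+1)\theta h_A^{2r}=\frac{(2r+1)\sigma^2R(K_p)}{nh_A},\qquad \omega\asymp\frac{h_n^r}{\sqrt n}=\frac{h_n^{-1/2}}n=h_n^{2r+1/2}.\tag{3}$$

Write $\langle\xi,B\zeta\rangle_0=n^{-1}\sum_{i\ne j}B_{ij}\xi_i\zeta_j$. Let $t\ge2$. Suppose that $\xi_i$ and $\zeta_i$ are martingale differences for a common filtration, with conditional $L^t$ norms bounded by constants $\pi_i$ and $\pi_i'$. Then, for deterministic $v$ and $B$,
$$\|\langle\xi,v\rangle\|_{L^t}\le\frac{C_t}n\Big(\sum_i\pi_i^2v_i^2\Big)^{1/2},\qquad \|\langle\xi,B\zeta\rangle_0\|_{L^t}\le\frac{C_t}n\Big(\sum_{i,j}\pi_i^2\pi_j'^2B_{ij}^2\Big)^{1/2}.\tag{4}$$
The first bound follows from the inequalities of Burkholder and Minkowski. For the second, treat $j<i$ and $j>i$ separately and apply the same argument twice.

### The weights

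**Lemma 1:** Let $W_0=K_p$ and $W_{k+1}=-(zW_k)'$. For $k=0,1,2$ the following hold.

(a) $A^{(k)}_{ij}=O\{1/(nh)\}$, and it vanishes if $|x_i-x_j|>h$. Hence $A^{(k)}$ has operator norm $O(1)$ and Frobenius norm $O(h^{-1/2})$. For $x_i\in[h,1-h]$,
$$A^{(k)}_{ij}=\frac{W_k(z_{ij})+O\{h+1/(nh)\}}{nhf(x_i)}.$$

(b) The entries of $(A_hm-m)^{(k)}$ are $O(h^r)$. For $x_i\in[h,1-h]$ the $i$th entry equals $r^kh^r[\beta(x_i)+O\{h^\alpha+1/(nh)\}]$.

(c) $M^{(k)}=M_A^{(k)}+o(w^2)$.

*Proof.* If $\Phi$ has bounded variation and support in $[-1,1]$, then
$$\frac1{nh}\sum_j\Phi(z_{ij})=f(x_i)\int_{\{z:\,0\le x_i+hz\le1\}}\Phi(z)\,dz+O\{h+1/(nh)\}.$$
Thus $S_i^{-1}$ is bounded. Differentiating the left side replaces $\Phi$ by $-(z\Phi)'$, which has integral zero if $\Phi(\pm1)=0$. So $\dot S_i$ and $\ddot S_i$ are bounded, and they are $O\{h+1/(nh)\}$ for $x_i\in[h,1-h]$. Now (a) follows from (1). The same formula bounds $A^{(3)}_{ij}$ by $C/(nh)$ wherever it exists.

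Every $A_h$ reproduces polynomials of degree $p$. So the $i$th entry in (b) is $\sum_jA^{(k)}_{ij}\{m(x_j)-t_i(x_j)\}$, where $t_i$ is the Taylor polynomial of degree $p$ at $x_i$. The bracket equals $m^{(r)}(x_i)(hz_{ij})^r/r!+O(h^{r+\alpha})$, and $\int z^rW_k=r^k\mu_r$. This gives (b).

For (c), differentiate $M=\|A_hm-m\|^2+\sigma^2n^{-1}\sum_{i,j}A_{ij}^2$. Then use (a), (b) and the identities $-2\int W_0W_1=2\int(W_1^2+W_0W_2)=R(K_p)$. ⋄

On each cell, the Gram matrix of the rescaled monomials is uniformly nonsingular, both for the full design and for $T$. Hence the rows of $\Pi$ have bounded absolute sums. Also
$$\mathrm{rank}\,\Pi\le C/g,\qquad\|\bar\Pi m\|\le Cg^{r+\alpha}=o(h_n^r),\qquad\|\bar\Pi\beta\|\le Cg^\alpha.\tag{5}$$
Each $\tilde m_i$ is a combination of $O(nh_n)$ observations with weights $O\{1/(nh_n)\}$, and its bias is $O(g^{r+\alpha})$. By (4), the errors $d_i=\tilde m_i-m_i$ satisfy $\max_i|d_i|\prec h_n^r$.

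### The pseudo-observations

Let $\psi_*=-q'/(Iq)$ if $I<\infty$, and $\psi_*=0$ otherwise. Put $\eta_i^*=\psi_*(\epsilon_i)$. These variables have mean zero and variance $\rho\sigma^2$. Order the indices so that those in $T$ come first, and use the filtration generated by the errors.

**Lemma 2:** Let $Q$ be symmetric. Outside a negligible event, $Z=m+b+\eta$ with $\max|b_i|\le h_n^{r+1}$, where the $\eta_i$ are martingale differences. For $i\in T$ we have $\eta_i=\epsilon_i$. For $i\notin T$ we have $|\eta_i|\le CN^3$, and the conditional second moment of $\eta_i-\eta_i^*$ is bounded by a deterministic sequence tending to zero.

*Proof.* Let $\mathcal E$ be the event that $\max|d_i|\le h_n^{r-1/8}$ and that the empirical distribution function of $\{\epsilon_i:i\in T\}$ is uniformly within $h_n^r$ of that of $Q$. It depends only on the data in $T$. By the Dvoretzky–Kiefer–Wolfowitz inequality its complement is negligible.

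For $\psi\in\Psi_n$, the functions $\psi^2$ and $\psi'$ have Lipschitz constants and total variations $O(N^6)$. So on $\mathcal E$ their averages over the residuals in $T$ are within $h_n^{r-1/4}$ of their $Q$-integrals.

By Theorem 4.2 of Huber (1981), $1/I$ is the infimum of $\int\psi^2dQ$ over compactly supported $C^1$ functions with $\int\psi'dQ=1$. By smoothing and symmetry we may restrict to odd $C^\infty$ functions. Each such function, multiplied by a factor $1+o(1)$, is feasible in step 2 for large $n$. Hence, uniformly on $\mathcal E$,
$$\int\hat\psi'dQ=1+O(h_n^{r-1/4}),\qquad\int\hat\psi^2dQ\le1/I+o(1).$$
Since $\int\hat\psi\psi_*dQ=I^{-1}\int\hat\psi'dQ$, it follows that $\int(\hat\psi-\psi_*)^2dQ=o(1)$.

For $i\notin T$ we have $Z_i-m_i=d_i+\hat\psi(\epsilon_i-d_i)$. Symmetry gives $\int\hat\psi\,dQ=0$. So on $\mathcal E$ the conditional mean of $Z_i-m_i$ is
$$b_i=d_i\Big(1-\int\hat\psi'dQ\Big)+O(Nd_i^2)=O(h_n^{2r-3/8}).$$
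This is at most $h_n^{r+1}$ in absolute value, because $r\ge2$. On $\mathcal E$ put $\eta_i=Z_i-m_i-b_i$, which equals $\hat\psi(\epsilon_i)+o(1)$. Off $\mathcal E$ put $\eta_i=\eta_i^*1\{|\eta_i^*|\le N\}$. For $i\in T$ put $b_i=0$. ⋄

When $Z$ is replaced by $Y$, all arguments below apply with $b=0$ and $\eta=\eta^*=\epsilon$, and symmetry is not needed.

### The shape of the criteria

For $D=A^{(k)}$, $k=1,2$, we have $L^{(k)}-\hat L_j^{(k)}=2X_j(D)$, where
$$X_1(D)=[Z,\Pi D,Y]-\langle m,DY\rangle,\qquad X_2(D)=X_1(D)+[Z,\bar\Pi D,Z].$$
Inserting $Y=m+\epsilon$ and $Z=m+b+\eta$ gives
$$X_1=\langle\eta,\Pi Dm\rangle+\langle\eta,\Pi D\epsilon\rangle_0-\langle\bar\Pi m,D\epsilon\rangle-\langle\bar\Pi m,Dm\rangle+R_1,\tag{6}$$
$$X_2=\langle\eta,Dm\rangle+\langle\eta,D\eta\rangle_0+\langle\eta,\Pi D(\epsilon-\eta)\rangle_0-\langle\bar\Pi m,D(\epsilon-\eta)\rangle+R_2.\tag{7}$$

The remainders contain two kinds of terms. The first are $\langle\Pi b,DY\rangle$, $\langle\bar\Pi b,DZ\rangle$ and $\langle D'\bar\Pi(m+\eta),b\rangle$. By (4), (5) and Lemma 1, the vectors $DY$, $DZ$ and $D'\bar\Pi(m+\eta)$ have norms $\prec w$. So these terms are $\prec h_n^{r+1}w$.

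The second are the diagonal terms
$$n^{-1}\sum_i(\Pi D)_{ii}\{\eta_i\epsilon_i-(\eta_i+b_i-d_i)(\epsilon_i-d_i)\},\qquad n^{-1}\sum_i(\bar\Pi D)_{ii}\{\eta_i^2-(\eta_i+b_i-d_i)^2\}.$$
The diagonal entries are $O\{1/(nh)\}$, so these are $\prec h_n^rw^2$. Therefore
$$R_1,R_2\prec h_nw^2.\tag{8}$$

**Lemma 3:** Let $G$ be $M$ or $L$, or, for symmetric $Q$, one of $\hat L_1,\hat L_2$. There is a deterministic $\varepsilon_n\to0$ such that, outside a negligible event,
$$\sup_{h\in H}|G^{(k)}(h)-M_A^{(k)}(h)|/w(h)^2\le\varepsilon_n,\qquad k=1,2.\tag{9}$$

*Proof.* For $G=M$ this is Lemma 1 (c). Now fix $h$. The difference $L^{(k)}-M^{(k)}$ is a sum of linear forms $\langle\epsilon,v\rangle$ with $\|v\|\le Cw$, and of centered quadratic forms whose matrices have Frobenius norm $O(h^{-1/2})$. Apply (4), treating the diagonals as linear forms in $\epsilon_i^2-\sigma^2$. This shows that the difference is $\prec w/\sqrt n\le h_n^{1/2}w^2$.

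The same bound holds for the linear and bilinear forms in (6) and (7). By (5), $\langle\bar\Pi m,Dm\rangle\prec h_n^\alpha w^2$. With (8) we get $X_j\prec h_n^\alpha w^2$.

To make these bounds uniform, take a grid of polynomial size in each interval between consecutive values $|x_i-x_j|$. Outside a negligible event, the third derivatives on these intervals are bounded by a fixed power of $n$. A union bound over a sufficiently fine grid proves (9). ⋄

We have $\ddot M_A\asymp w^2$. Also $|\dot M_A|\ge cw^2$ when $h/h_A$ is bounded away from $1$. So (9) implies that $G$ is strictly convex in $\log h$ and that its minimizer is $h_G=h_A\{1+o(1)\}$. For any $h=h_A\{1+o(1)\}$, integration of $\ddot G$ gives
$$\dot G(h)=\{1+o(1)\}\,\Omega\log(h/h_G),\tag{10}$$
$$\Delta(h)=\{1+o(1)\}\Big\{\frac\Omega{2\omega}\log\frac h{\tilde h_0}\Big\}^2.\tag{11}$$
On the event (9), these $o(1)$ terms have deterministic bounds whenever $h/h_A-1$ has one. By (3), $\Omega/(2\omega)$ is asymptotic to the normalizing factor in Theorem 1.

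### Proof of Theorem 1

From now on $h=h_0$ and $D=\dot A_h$.

**Lemma 4:** Let $B_{ij}=O\{1/(nh)\}$, with $B_{ij}=0$ for $|x_i-x_j|>2h$. Suppose that $B_{ij}=\{\Phi(z_{ij})+o(1)\}/\{nhf(x_i)\}$ for $x_i\in[2h,1-2h]$, where $\Phi$ is even and continuous. Let $\zeta_i$ be i.i.d. with a fixed law, mean zero and variance $u\sigma^2$. Then
$$\omega^{-1}\{\langle\zeta,Dm\rangle+\langle\zeta,B\zeta\rangle_0\}\xrightarrow{d}N\Big(0,\ au+\frac{4R(\Phi)u^2}{(2r+1)R(K_p)}\Big),$$
and the squares of these variables are uniformly integrable.

*Proof.* The two forms are uncorrelated. Their variances are
$$u\sigma^2\{r^2\theta+o(1)\}h^{2r}/n\qquad\text{and}\qquad 2u^2\sigma^4\{R(\Phi)+o(1)\}/(n^2h).$$
With (3) this gives the stated variance.

Suppose first that $\zeta_i$ is bounded. Cut $[0,1]$ into intervals of length $2h$, and assign each term to the interval that contains its leftmost design point. The normalized sum then has $O(1/h)$ centered, 1-dependent summands. By (4) each has fourth moment $O(h^2)$, and the sum has bounded fourth moment. The central limit theorem for 1-dependent arrays (Orey 1958) applies.

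In general, approximate $\zeta_i$ in $L^2$ by bounded centered variables. By (4), the resulting $L^2$ error of the normalized sum is small uniformly in $n$. ⋄

Write $o_2(\omega)$ for a term whose $L^2$ norm is $o(\omega)$ after a negligible event is removed. Since $\dot M(h)=0$,
$$\tfrac12\dot L(h)=\langle\epsilon,A_h'Dm+D'(A_hm-m)\rangle+\langle\epsilon,A_h'D\epsilon\rangle_0+n^{-1}\sum_i(A_h'D)_{ii}(\epsilon_i^2-\sigma^2).$$
The last term has $L^2$ norm $O(h^{2r}/\sqrt n)$. Away from the boundary, the column sums of $A_h$ and $D$ tend to $1$ and $0$. So by Lemma 1 (b) the vector in the first term differs from $Dm$ by $o(h^r)$ in norm. Hence
$$\tfrac12\dot L(h)=\langle\epsilon,Dm\rangle+\langle\epsilon,A_h'D\epsilon\rangle_0+o_2(\omega).\tag{12}$$
The matrix $A_h'D$ satisfies the conditions of Lemma 4 with $\Phi=K_p*W$.

Next apply (4) with $t=2$ to (6) and (7). The conditional second moments of $\eta_i$ are bounded.

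- The Frobenius norm of $\Pi D$ is $O(g^{-1/2})=o(h^{-1/2})$. So the bilinear forms containing $\Pi D$ are $o_2(\omega)$.
- By (5), $\langle\bar\Pi m,D\epsilon\rangle$ and $\langle\bar\Pi m,D\eta\rangle$ are $o_2(\omega)$.
- Lemma 1 (b) gives $\|Dm-rh^r\beta\|\le Ch^{r+\alpha}$, including the boundary rows, because $\alpha\le1/2$. Hence $\|\bar\Pi Dm\|\le Ch^rg^\alpha$ and $\langle\eta,\bar\Pi Dm\rangle=o_2(\omega)$.
- It also follows that $|\langle\bar\Pi m,Dm\rangle|=|\langle\bar\Pi m,\bar\Pi Dm\rangle|\le Ch^rg^{r+2\alpha}$. By (3) this is $o(\omega)$ if $\alpha>1/4$.
- Replacing $\eta$ by $\eta^*$ in $\langle\eta,Dm\rangle$ and $\langle\eta,D\eta\rangle_0$ costs $o_2(\omega)$. For indices outside $T$ this follows from Lemma 2. The indices in $T$ contribute $O(\omega^2/N)$ to the squared bounds in (4), since $|(Dm)_i|\le Ch^r$ and each row and column of $D$ has sum of squares $O\{1/(nh)\}$.

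Together with (8) this yields
$$X_1=\langle\eta^*,Dm\rangle+o_2(\omega)\quad\text{if }s>r+1/4,\qquad X_2=\langle\eta^*,Dm\rangle+\langle\eta^*,D\eta^*\rangle_0+o_2(\omega).\tag{13}$$

By (10), applied to $L$ and to $\hat L_j$, outside a negligible event
$$\frac\Omega{2\omega}\log\frac{h_0}{\tilde h_0}=\{1+o(1)\}\frac{\dot L(h)}{2\omega},\qquad \frac\Omega{2\omega}\log\frac{\hat h_j}{\tilde h_0}=\frac{X_j}\omega+o(1)\frac{|\dot L(h)|+|X_j|}\omega.$$
Now use (11), (12), (13) and Lemma 4 with $\Phi=K_p*W$, $\Phi=0$ and $\Phi=W$ respectively. This gives the limit laws, and the convergence of expectations outside a negligible event. That event contributes $o(1)$ to $E\Delta$, because $\Delta\le Cn(1+\|\epsilon\|^2)$ on all of $H$. The argument applies along any sequence in $\mathcal F$, which gives uniformity. ⋄

### Proof of Theorem 2

We may assume $I<\infty$. We use the Hájek–Le Cam minimax theorem in the following form (Le Cam and Yang 2000; compare van der Vaart 1998, Theorems 8.11 and 25.21). Suppose that, for $\vartheta$ in a convex cone with nonempty interior,
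$$\log\frac{dP_\vartheta}{dP_0}=\vartheta'\Gamma_n-\tfrac12\vartheta'J\vartheta+o_{P_0}(1),\qquad\Gamma_n\xrightarrow{d}N(0,J)\ \text{under }P_0,\tag{14}$$
with $J$ nonsingular. Then, for all statistics $T_n$ and every vector $v$,
$$\sup_{\Theta}\liminf_n\max_{\vartheta\in\Theta}E_\vartheta\min\{(T_n-v'\vartheta)^2,c\}\ge E\min\{v'J^{-1}v\,\chi_1^2,c\},\tag{15}$$
where $\Theta$ runs over the finite subsets of the cone. The restriction to a cone does not matter, because the limit experiment is translation invariant and every finite set has a translate in the cone.

Fix $m_0\in\mathcal F$. The symbols $h=h_0$, $D$, $\beta$, $\theta$, $\Omega$ and $\omega$ now refer to $m_0$. We first treat $s<r+1/4$ under A5.

*Step 1: the perturbations.* Choose $\phi\in C_c^\infty(0,1)$ with $\int\phi^2f=1$. Choose $\Lambda>2$ and orthonormal functions $\varphi_1,\dots,\varphi_d\in C_c^\infty(0,\Lambda)$, and put
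$$\lambda_k=\iint\varphi_k(x)W(x-y)\varphi_k(y)\,dx\,dy.$$
Place in $[h,1-h]$ as many adjacent blocks $[y_j,y_j+\Lambda h)$ as possible. Their number is asymptotic to $1/(\Lambda h)$. Define
$$\varphi_{jk}(x)=\{nhf(y_j)\}^{-1/2}\varphi_k\{(x-y_j)/h\}.$$
As vectors in $\mathbb R^n$ these are asymptotically orthonormal for the Euclidean inner product.

For $\vartheta\in\mathbb R\times[0,\infty)^d$ and independent random signs $\xi_{jk}$, let $m=m_0+\delta$ with
$$\delta=\vartheta_0n^{-1/2}\phi+\delta^*,\qquad\delta^*=h^{1/4}\sum_{j,k}\xi_{jk}\sqrt{\vartheta_k}\,\varphi_{jk}.$$
The $C^s$ norm of $\delta$ is $O(h^{r+1/4-s})\to0$. So for large $n$ we have $m\in\mathcal F$ for all signs. Let $P_\vartheta$ be the law of $Y$ averaged over the signs.

*Step 2: verification of (14).* Work under $P_0$ and put $u_i=-q'(\epsilon_i)/q(\epsilon_i)$. The likelihood ratio is a product of independent factors, one for each block. By A5, the factor of a block is
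$$E_\xi\prod_i(1+\delta_iu_i+\varrho_i),\qquad E\varrho_i=0,\quad E\varrho_i^2\le C|\delta_i|^3,$$
where $i$ runs over the block. In each block, $\sum\delta_i^2=O(h^{1/2})$ and $\max|\delta_i|=O(h^{r+1/4})$.

Expand the product over subsets $S$ of the block. Terms for different subsets are orthogonal. By telescoping, deleting the $\varrho_i$ changes the product by a variable with second moment at most
$$\sum_S|S|\sum_{i\in S}C|\delta_i|^3\prod_{l\in S\setminus\{i\}}C\delta_l^2\ \le\ C\sum_i|\delta_i|^3=o(h).$$
After this deletion, the subsets with $|S|\ge3$ contribute a second moment $O\{(\sum\delta_i^2)^3\}=o(h)$.

Now average over the signs. The part of the second order term that contains $\vartheta_0^2$ has second moment $O(h^2)$. So the factor of block $j$ is $1+U_j+V_j$, where $EV_j=0$, $EV_j^2=o(h)$ and
$$U_j=\frac{\vartheta_0}{\sqrt n}\sum_i\phi(x_i)u_i+\frac{h^{1/2}}2\sum_{k=1}^d\vartheta_k\sum_{i\ne l}\varphi_{jk}(x_i)\varphi_{jk}(x_l)u_iu_l.$$

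As in Lemma 4, the variables $U_j^2/h$ are uniformly integrable. Moreover $\sum_jEU_j^2\to\vartheta'J\vartheta$, with
$$J=\mathrm{diag}\{I,\ I^2/(2\Lambda),\dots,I^2/(2\Lambda)\}.$$
It follows that $\max_j|U_j+V_j|\to0$, $\sum V_j\to0$ and $\sum(U_j+V_j)^2\to\vartheta'J\vartheta$ in probability. Expansion of the logarithm and Lindeberg's theorem give (14). In particular, $P_\vartheta$ is contiguous to $P_0$.

*Step 3: the target.* We have
$$\tfrac12\dot L(h)=S_n-\langle\delta,DY\rangle,\qquad S_n=\langle A_hY-m_0,DY\rangle.$$
The statistic $S_n$ is $O_P(\omega)$ under $P_0$ by (12), and hence also under $P_\vartheta$.

By Lemma 1,
$$\langle\phi,DY\rangle=rh^r\int\phi\beta f+o_P(h^r).$$
Given the errors, $\langle\delta^*,D(Y-\delta^*)\rangle$ is centered, with variance at most
$$Ch^{1/2}\|D(Y-\delta^*)\|^2/n=o_P(\omega^2).$$
In $\langle\delta^*,D\delta^*\rangle$ only equal or adjacent blocks interact. So its variance is $O(n^{-2})=o(\omega^2)$, and by Lemma 1 (a) its mean is
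$$n^{-1}h^{-1/2}\Big\{\Lambda^{-1}\sum_k\vartheta_k\lambda_k+o(1)\Big\}.$$
With (3) we obtain $\omega^{-1}\langle\delta,DY\rangle=v'\vartheta+o_P(1)$, where
$$v_0=\frac{\sqrt a\int\phi\beta f}{\sigma\sqrt\theta},\qquad v_k=\frac{\lambda_k}{\sigma^2\Lambda}\Big\{\frac2{(2r+1)R(K_p)}\Big\}^{1/2}.$$

*Step 4: conclusion.* The values of $h_A$ and $\Omega$ at $m$ are asymptotic to those at $m_0$. So (10) gives, for any selector,
$$\frac\Omega{2\omega}\log\frac{\hat h}{\tilde h_0}=T_n-v'\vartheta+o_P(1),\qquad T_n=\frac\Omega{2\omega}\log\frac{\hat h}h+\frac{S_n}\omega.$$
Here $T_n$ is a statistic. By (11) and the convexity of $L$ in $\log h$,
$$\min\{\Delta(\hat h),c\}=\min\{(T_n-v'\vartheta)^2,c\}+o_P(1).$$
Thus (15) proves the bound of the theorem with $\gamma$ replaced by
$$v'J^{-1}v=a\rho\,\frac{(\int\phi\beta f)^2}\theta+\kappa_1\rho^2\,\frac{\sum_k\lambda_k^2}{\Lambda R(W)}.$$

Let $\phi$ approach $\beta/\sqrt\theta$ in $L^2$. The kernel $W(x-y)$ defines a symmetric operator on $L^2(0,\Lambda)$ whose squared Hilbert–Schmidt norm is at least $(\Lambda-2)R(W)$. Let $\varphi_1,\dots,\varphi_d$ approach its leading eigenfunctions, then let $d\to\infty$ and $\Lambda\to\infty$. Both fractions tend to $1$, which proves the second assertion.

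For the first assertion use only the parameter $\vartheta_0$. The perturbation then tends to zero in every $C^s$. Condition (14) is the classical local asymptotic normality of a location model, which needs only $I<\infty$. Steps 3 and 4 give $\gamma=a\rho$. ⋄

### Proof of Theorem 3

*Upper bound.* Divide each cell into $k_0$ equal parts, where $k_0$ is a large constant. Since $n\ell^{s+1}=N^2$, the following holds for each half of the sample outside a negligible event: every part contains an error above $\tau-\ell^s$ and an error below $-\tau+\ell^s$.

On a given cell, let $P$ be the fitted polynomial minus a Taylor polynomial of $m$ of the same degree. The residuals of the fit are at most $\tau+C\ell^s$ in absolute value. So every part contains a point with $P\ge-C\ell^s$ and a point with $P\le C\ell^s$. By Markov's inequality for polynomials, the oscillation of $P$ on a part is at most $\frac12\sup|P|$ if $k_0$ is large. Hence $\sup|P|\le C\ell^s$. It follows that $d_i=\tilde m_i-m_i$ and $\hat\tau-\tau$ are $O(\ell^s)$.

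Condition on the half that does not contain $i$. Then $Y_i-\tilde m_i$ is uniform on $[-\tau-d_i,\tau-d_i]$, and $0<\hat\tau-\lambda<\tau-|d_i|$. So $Z_i-m_i=b_i+\eta_i$, where
$$b_i=d_i(1-\hat\tau/\tau)=O(\lambda^2)$$
and $\eta_i$ is bounded and centered with variance $O(\lambda)$. On the negligible event for the conditioning half, put $\eta_i=0$.

For $D=\dot A_h$ or $\ddot A_h$ and any $h\in H$, outside a negligible event,
$$X_3(D):=[Z,D,Y]-\langle m,DY\rangle=\langle\eta,Dm\rangle+\langle\eta,D\epsilon\rangle_0+\langle b,DY\rangle+O\{\lambda/(nh)\}.$$
Split $\eta$ into its two halves. Apply (4) to each, with the other half placed first in the filtration. Since $\lambda\le h_n^r$, the $L^2$ norm of $X_3(D)$ outside the negligible event is at most
$$C\{w\sqrt{\lambda/n}+\lambda^2w+\lambda w^2\}\le Cw^2\sqrt{\lambda h_n}.$$

Cover $H$ by $O(N)$ intervals of unit length in $\log h$. On each, bound $\sup|X_3(\dot A_h)|$ by its value at one point plus the integral of $|X_3(\ddot A_h)|$. This gives
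$$\sup_{h\in H}|X_3(\dot A_h)|/w^2=O_P(N\sqrt{\lambda h_n})=O_P(N^3n^{-\nu}).$$
The derivative of $\hat L_3$ is $\dot L-2X_3(\dot A_h)$. So (9) gives $\hat h_3/h_A\to1$ in probability. With probability tending to one, $\hat h_3$ is then an interior minimizer and $\dot L(\hat h_3)=2X_3(\dot A_{\hat h_3})$. Now apply (10) to $L$.

*Lower bound.* Now put $\ell=n^{-1/(s+1)}$, so that $n^{-\nu}=\ell^{s+1/2}h_n^{-r}$. Fix $m_0\in\mathcal F$ and a closed interval in $(0,1)$ on which its function $\beta$ does not vanish. We take $\beta>0$ there; the other sign is treated in the same way.

Fill this interval with adjacent bumps $\varphi_j(x)=\varepsilon_0\ell^s\varphi\{(x-y_j)/\ell\}$, where $\varphi\in C_c^\infty(0,1)$ is nonnegative and not zero. Their number is of order $1/\ell$. Let $m=m_0+\sum\xi_j\varphi_j$ with independent random signs. For small $\varepsilon_0$, all these functions lie in $\mathcal F$.

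Call $j$ *undecided* if the observations under $\varphi_j$ are compatible with both values of $\xi_j$. The indices fail to be undecided independently, each with probability at most $Cn\ell\cdot\varepsilon_0\ell^s=C\varepsilon_0$. Because the error density is constant on its support, the signs of the undecided indices are independent and uniform given $Y$.

For a selector $\hat h$ put $v_j=\langle\varphi_j,\dot A_{\hat h}Y\rangle$. Then
$$\tfrac12\dot L(\hat h)=S_n-\sum_j\xi_jv_j,$$
where $S_n=\langle A_{\hat h}Y-m_0,\dot A_{\hat h}Y\rangle$ and the $v_j$ are functions of $Y$.

Let $\mathcal B$ be the event $|\log(\hat h/\tilde h_0)|\le\varepsilon n^{-\nu}$. On $\mathcal B$, outside a negligible event, we have $\hat h\asymp h_n$, and (10) gives
$$|\dot L(\hat h)|\le C\varepsilon h_n^r\ell^{s+1/2}.\tag{16}$$

By (4) and the grid argument of Lemma 3, outside a negligible event and uniformly for $h\asymp h_n$,
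$$\|\dot A_hY\|\le Ch_n^r,\qquad \Big\langle\sum_j\varphi_j,\dot A_h\epsilon\Big\rangle=o(\ell^sh_n^r).$$
With Lemma 1 (b) and the disjoint supports of the bumps, it follows that on $\mathcal B$
$$\sum_jv_j\ge c\,\varepsilon_0\ell^sh_n^r,\qquad\sum_jv_j^2\le C\varepsilon_0^2\ell^{2s+1}h_n^{2r}.$$
By the Cauchy–Schwarz inequality, at least $c_1/\ell$ of the $v_j$ exceed $v_*=c_2\varepsilon_0\ell^{s+1}h_n^r$, where $c_1$ and $c_2$ do not depend on $\varepsilon_0$. Fix $\varepsilon_0$ so small that, with probability tending to one, fewer than $c_1/(2\ell)$ indices fail to be undecided.

Thus, up to probability $o(1)$, the event $\mathcal B$ implies both (16) and the following event, which depends only on $Y$: at least $c_1/(2\ell)$ undecided indices have $v_j\ge v_*$.

By the inequality of Erdős (1945), a sum of $k$ independent random signs with coefficients at least $v_*$ falls in a given interval of length $x$ with probability at most $C(1+x/v_*)/\sqrt k$. Apply this to (16), given $Y$ and the remaining signs. We obtain $P(\mathcal B)\le C\varepsilon+o(1)$, with $C$ independent of the selector. A small $\varepsilon$ completes the proof. ⋄
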